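\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\e{\varepsilon}
\newcommand\dd{\,\mathrm d}

\title{Discretionary bonuses: an elementary proof of the viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite horizon contracting model of Alonso Alvarez, Ekren and Huang, in which a principal pays finitely many bonuses at times of her choosing. We give a short proof of their main theorem on the reduced second-best problem. The principal's value is the only continuous viscosity solution of a recursive system of variational inequalities that stays within bounded distance of an explicit power function. It is concave in the agent's utility, and an optimal bonus never exhausts a positive utility. The proof averages supersolutions over two symmetries of the equation. It needs no general dynamic programming theorem, no measurable selection and no Crandall--Ishii lemma. It covers every utility $\xi^{1/\gamma}$ with $\gamma>1$ and every increasing, strictly convex $C^1$ cost of effort that vanishes at zero. When the marginal cost at zero is positive, we also show that uniqueness fails if no growth condition is imposed.
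\end{abstract}

\section{Introduction}

In a principal--agent problem, one party (the principal, she) pays another (the agent, he) for work that she cannot observe. Since the contract can depend only on output, she must expose him to risk in order to make him work, and she must compensate him for that risk. If payments cannot be negative, she must also keep his stake in the project from running out.

The continuous-time theory begins with \cite{HM87}. In \cite{San08}, the agent's continuation utility becomes the state variable of a control problem for the principal. This reduction was put in general form in \cite{CPT18}, and Sannikov's model was studied in depth in \cite{PT24}. On a finite horizon with limited liability, \cite{ABEH24} treats lump-sum payments at fixed dates. More recently, \cite{BDV26} obtains a classical solution for a model with exponential utility, quadratic cost and a single terminal payment.

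The model considered here is that of \cite{AEH25}, where the principal also chooses the dates of $N$ bonuses. The main result there, Theorem 2, characterizes her second-best value through a system of Hamilton--Jacobi--Bellman (HJB) variational inequalities, and deduces concavity and a formula for the optimal bonus. Its proof, the only one we know of, builds a three-parameter barrier and passes to an auxiliary problem with an open state constraint. It then uses the weak dynamic programming principles of \cite{BT11,BN12}, a measurable selection argument, a viscosity analysis of the terminal condition, and comparison principles based on the Crandall--Ishii lemma \cite{CIL92}. The cases without and with bonuses are handled separately.

We prove the same theorem in two steps, for any number of bonuses at once. First, two explicit modifications of a contract show that the value is continuous up to the boundary. Second, the differential part of the equation is invariant under
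\[
(t,y)\longmapsto(t-b,\;y+c\,e^{rt}),
\]
where $y$ is the agent's utility and $r$ is his discount rate. Averaging over small $b,c>0$ turns a viscosity supersolution into a smooth one, valid up to the limited-liability boundary and up to maturity. It\^o's formula then shows that the value is the smallest supersolution, which forces it to be a subsolution. Comparison follows by using the smooth supersolution as a test function. Besides basic stochastic calculus, we use only the Gaussian transition kernel.

The argument also removes Assumption 1 of \cite{AEH25}, which restricts the risk aversion and the shape of the cost. The uniqueness statement needs a growth condition, which in that paper appears only in the comparison lemmas. We use a weaker condition, and show by an example that some such condition is necessary.

The general ideas behind the second step are known. Smoothing supersolutions of a Bellman equation by convolution is the basis of the method of \cite{Kry00}. Our smoothing lemma could also be derived from the equivalence of viscosity and distribution solutions in \cite{Ish95}, but we prove it directly. The passage from minimality to the subsolution property is the bump argument of Perron's method \cite{Ish87}. The description of a value function as an envelope of smooth semisolutions appears in \cite{FV89}. Closest to our strategy are \cite{BN16}, where regularized supersolutions replace measurable selection in a target game, and \cite{BS13,BCS17}, which apply the stochastic Perron method to regular and impulse control. In those three papers comparison is a hypothesis, whereas here it comes from the same smoothing lemma.

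Section \ref{sec:model} recalls the model. Section \ref{sec:sb} states the principal's control problem and the results. Appendix \ref{app:main} proves the theorem. Appendix \ref{app:ex} contains the example, which the proof does not use.

\section{The principal-agent model}\label{sec:model}

Fix positive constants $T,\sigma,\bar a,r,\rho,k$ and an integer $N\ge1$. On $[0,T]$, the agent's effort $a\in[0,\bar a]$ is the drift of an output process with volatility $\sigma$. The agent discounts at rate $r$ and the principal at rate $\rho$. She makes $N$ nonnegative bonus payments, each subject to a proportional transaction cost $k$, and a final payment at $T$. Our only hypotheses are the standing ones of \cite[Section 2]{AEH25}:
\begin{itemize}
\item a payment $\xi$ gives the agent utility $\xi^{1/\gamma}$, where $\gamma>1$;
\item the cost of effort $h$ is increasing, strictly convex and $C^1$ on $[0,\infty)$, with $h(0)=0$.
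\end{itemize}
When his utility has sensitivity $z\in\RR$ to output, the agent chooses the unique maximizer $\hat a(z)$ of $za-h(a)$ over $[0,\bar a]$. The function $\hat a$ is continuous, vanishes for $z\le0$, and equals $\bar a$ for $z\ge h'(\bar a)$. Comparing with $a=0$ gives
\begin{equation}\label{eq:h}
0\le h(\hat a(z))\le \bar a|z|.
\end{equation}
We write $\bar h:=h(\bar a)$ and $d:=\rho-r\gamma$.

\section{The second-best problem}\label{sec:sb}

\subsection{The principal's problem}

Theorem 2 of \cite{AEH25} concerns the following control problem, to which Section 4.1 of that paper reduces the contracting game. We take this problem as our starting point.

Let $B$ be a Brownian motion with augmented natural filtration $(\cF_s)$, in which every stopping time is predictable. Fix $t<T$, $y\ge0$ and $n\in\{0,\dots,N\}$. A control consists of a real predictable process $Z$, stopping times $t\le\tau_1\le\dots\le\tau_n<T$, and $\cF_{\tau_i}$-measurable bonuses $\eta_i\ge0$, measured in utility. The agent's continuation utility is
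\[
Y_s=y+\int_t^s r\big(Y_u+h(\hat a(Z_u))\big)\dd u+\int_t^s r\sigma Z_u\dd B_u-\sum_{i:\,\tau_i\le s}\eta_i .
\]
The control is admissible if $Y\ge0$ on $[t,T]$ and $\EE[(\int_t^T Z_s^2\dd s)^{q/2}]<\infty$ for some $q>2\vee\gamma$. The moment conditions on $Y$ and $\eta_i$ listed in \cite{AEH25} then hold automatically; see \eqref{eq:moment}. The principal's value is the supremum over admissible controls
\begin{equation}\label{eq:V}
\begin{split}
V^{p,n}(t,y):=\sup\EE\Big[&\int_t^T\rho e^{-\rho(s-t)}\hat a(Z_s)\dd s\\
&-(1+k)\sum_{i=1}^n e^{-\rho(\tau_i-t)}\eta_i^\gamma-e^{-\rho(T-t)}Y_T^\gamma\Big].
\end{split}
\end{equation}

\subsection{Main result}

Let $D:=[0,T)\times(0,\infty)$ and $\bar D:=[0,T]\times[0,\infty)$. Define
\begin{align*}
\cG v&:=\rho v-ryv_y-\sup_{z\ge0}\Big\{rh(\hat a(z))v_y+\rho\hat a(z)+\tfrac12r^2\sigma^2z^2v_{yy}\Big\},\\
\cM v(t,y)&:=\sup_{0\le\eta\le y}\big\{v(t,y-\eta)-(1+k)\eta^\gamma\big\},\\
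A_n(t)&:=\Big(n\big[(1+k)(1\wedge e^{-d(T-t)})\big]^{-\frac1{\gamma-1}}+e^{\frac{d(T-t)}{\gamma-1}}\Big)^{1-\gamma},\\
g^n(y)&:=-A_n(T)y^\gamma=-\Big(\frac{(1+k)^{1/(\gamma-1)}}{n+(1+k)^{1/(\gamma-1)}}\Big)^{\gamma-1}y^\gamma .
\end{align*}
For $n=0,\dots,N$, consider the equations
\begin{gather}
\min\{-v^n_t+\cG v^n,\ v^n-\cM v^{n-1},\ -v^n_{yy}\}=0\quad\text{in }D,\label{eq:hjb}\\
v^n(T,\cdot)=g^n,\qquad v^n(\cdot,0)=0.\label{eq:bc}
\end{gather}
Here and below, every condition involving $\cM v^{n-1}$ is omitted when $n=0$. A continuous function $v^n$ on $\bar D$ is a viscosity subsolution (supersolution) if the left side of \eqref{eq:hjb}, with $\varphi$ in place of $v^n$, is nonpositive (nonnegative) at each point of $D$ where a smooth $\varphi$ locally touches $v^n$ from above (below).

\begin{theorem}\label{thm:main}
Under the hypotheses of Section \ref{sec:model}, the following statements hold.
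\begin{enumerate}
\item The functions $(V^{p,n})_{n=0}^N$ extend continuously to $\bar D$. They form the unique continuous viscosity solution of \eqref{eq:hjb}--\eqref{eq:bc} such that
\begin{equation}\label{eq:growth}
v^n(t,y)+A_n(t)y^\gamma\ \text{ is bounded on $\bar D$ for each $n$.}
\end{equation}
\item $V^{p,n}(t,\cdot)$ is concave for every $t$ and $n$.
\item For $n\ge1$, the supremum defining $\cM V^{p,n-1}(t,y)$ has a unique maximizer $\eta^{n,*}(t,y)$. At every $(t,y)\in D$, and in particular in the intervention region $\{V^{p,n}=\cM V^{p,n-1}\}$,
\[
\eta^{n,*}(t,y)=\inf\big\{\eta\in[0,y]:\partial_y^+V^{p,n-1}(t,y-\eta)>-\gamma(1+k)\eta^{\gamma-1}\big\}<y,
\]
where $\partial_y^+$ is the right derivative. If a control attains the supremum in \eqref{eq:V}, then almost surely each bonus paid with $m$ bonuses remaining is paid at a point where $V^{p,m}=\cM V^{p,m-1}$, and equals $\eta^{m,*}$ at that point.
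\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:ex}
If $h'(0)>0$, then \eqref{eq:hjb}--\eqref{eq:bc} has a second continuous viscosity solution, which violates \eqref{eq:growth}.
\end{proposition}

\begin{remark}\hfill
\begin{enumerate}[label=\roman*)]
\item Assumption 1 of \cite{AEH25} requires $\gamma>2$, $h\in C^3$, $h'$ convex, $h'(0)>0$ and $h''(0)>0$. Theorem \ref{thm:main} uses none of these conditions.
\item Theorem 2 of \cite{AEH25} does not name a uniqueness class. Its comparison lemmas (Lemmas 6 and 7) assume that $v^n+A_ny^\gamma$ lies between $0$ and a particular bounded function, which implies \eqref{eq:growth}. Theorem \ref{thm:main} therefore contains the uniqueness established there. By Proposition \ref{prop:ex}, the statement would be false with no growth condition, even under Assumption 1.
\end{enumerate}
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

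We work with a slight variant $W^n$ of $V^{p,n}$. We first prove that it is continuous, then establish the smoothing lemma, and then show that $W^n$ solves the system and equals $V^{p,n}$.

\subsection{Continuity of the value}

Fix $(t,y)\in\bar D$ and put $L:=T-t$. We restart the clock at zero and discount utilities at rate $r$. A \emph{plan} for $(t,y)$ consists of a process $Z$ on $[0,L]$, predictable and integrable as before, stopping times $0\le\tau_1\le\dots\le\tau_n\le L$, and $\cF_{\tau_i}$-measurable amounts $\zeta_i\ge0$, such that
\[
X_s:=S_s-\sum_{i:\,\tau_i\le s}\zeta_i\ge0,\qquad
S_s:=y+r\int_0^se^{-ru}\big(h(\hat a(Z_u))\dd u+\sigma Z_u\dd B_u\big).
\]
Its value is revenue minus cost,
\[
J:=\EE\int_0^L\rho e^{-\rho s}\hat a(Z_s)\dd s-\EE\Big[(1+k)\sum_{i=1}^ne^{-d\tau_i}\zeta_i^\gamma+e^{-dL}X_L^\gamma\Big],
\]
and $W^n(t,y)$ is the supremum of $J$ over plans. With $Y_{t+s}=e^{rs}X_s$ and $\eta_i=e^{r\tau_i}\zeta_i$, this is problem \eqref{eq:V} with two changes: bonuses may be paid at maturity, and the Brownian path before $t$ is not available. By the Burkholder--Davis--Gundy inequality,
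\begin{equation}\label{eq:moment}
0\le X_s,\ \zeta_i\le S^*:=\sup_{u\le L}S_u,\qquad \EE[(S^*)^q]<\infty .
\end{equation}

The first lemma says that an agent with little at stake does little work. It replaces the barrier of \cite{AEH25}.

\begin{lemma}\label{lem:effort}
There is a function $\omega$ with $\omega(0+)=0$ such that, for every plan, every $\e>0$ and every stopping time $\theta\le L$ with $X_\theta\le\e$ on $\{\theta<L\}$,
\[
\EE\int_\theta^L\rho\,\hat a(Z_s)\dd s\le\omega(\e).
\]
\end{lemma}

\begin{proof}
Set $U:=X+\e$ and $\xi_s:=re^{-rs}|Z_s|/U_s$. Choose $\lambda>0$ such that $\bar ax/2-\sigma^2x^2/8\le\lambda-\sqrt x$ for all $x\ge0$. By It\^o's formula and \eqref{eq:h}, the drift of $\sqrt U$ is at most
\[
\sqrt U\,\big(\bar a\xi/2-\sigma^2\xi^2/8\big)\le\lambda\sqrt U-\sqrt{U\xi},
\]
and its jumps are negative. Hence
$e^{-\lambda s}\sqrt{U_s}+\int_0^se^{-\lambda u}(re^{-ru}|Z_u|)^{1/2}\dd u$
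is a nonnegative local supermartingale, and so a supermartingale. Optional sampling on $\{\theta<L\}$ gives $\EE\int_\theta^L|Z_s|^{1/2}\dd s\le C\sqrt\e$, where $C$ depends only on the model. Since $\hat a$ is bounded and continuous with $\hat a(0)=0$, for each $\alpha>0$ there is $C_\alpha$ such that $\rho\hat a(z)\le\alpha+C_\alpha|z|^{1/2}$. Take $\omega(\e):=\inf_{\alpha>0}(\alpha T+CC_\alpha\sqrt\e)$.
\end{proof}

\begin{lemma}\label{lem:bounds}
We have $0\le W^n(t,y)+A_n(t)y^\gamma\le\bar a$, and $W^n$ satisfies \eqref{eq:bc}.
\end{lemma}

\begin{proof}
Let $c_1=\dots=c_n=(1+k)(1\wedge e^{-dL})$ and $c_{n+1}=e^{-dL}$. By H\"older's inequality, the minimum of $\sum c_ix_i^\gamma$ over $x_i\ge0$ with $\sum x_i=x$ is $A_n(t)x^\gamma$. Since $\sum\zeta_i+X_L=S_L$ and $\EE S_L\ge y$, every plan costs at least $A_n(t)\EE[S_L^\gamma]\ge A_n(t)y^\gamma$. This cost is attained with $Z=0$ and deterministic bonuses, paid at time $0$ if $d\le0$ and at time $L$ otherwise. The revenue lies in $[0,\bar a]$. It vanishes if $L=0$, and also if $y=0$, by Lemma \ref{lem:effort} with $\theta=0$.
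\end{proof}

\begin{lemma}\label{lem:cont}
$W^n$ is continuous on $\bar D$, and $W^n\le V^{p,n}$ for $t<T$.
\end{lemma}

\begin{proof}
The constants $C$ below are uniform for bounded $y,y'$. Take a plan for $(t,y)$ with $J\ge W^n(t,y)-1$. By Lemma \ref{lem:bounds}, its cost is at most $C$. We modify it in two ways.

\emph{Changing the horizon and raising the utility.} Let $L':=T-t'$ and $y'\ge y+r\bar h(L-L')^+$. Extend $Z$ by zero after $L$, use it on $[0,L']$, and pay $\zeta_i':=\EE[\zeta_i\mid\cF_{L'}]$ at time $\tau_i\wedge L'$. On $\{\tau_i\le L'\}$ we have $\zeta_i'=\zeta_i$, so $\zeta_i'$ is $\cF_{\tau_i\wedge L'}$-measurable. The new state, started from $y'$, is $X'=X+y'-y$ before $L'$, and
\[
X'_{L'}=\EE[X_L\mid\cF_{L'}]+(y'-y)-\EE[S_L-S_{L'}\mid\cF_{L'}].
\]
The last expectation lies in $[0,y'-y]$. Thus we have a plan for $(t',y')$, and $\|X'_{L'}\|_{L^\gamma}\le\|X_L\|_{L^\gamma}+y'-y$. By Jensen's inequality, the expected cost of each bonus grows by a factor of at most $e^{|d||L-L'|}$. The revenue falls by at most $\rho\bar a|L-L'|$. Therefore
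\begin{equation}\label{eq:up}
W^n(t',y')\ge W^n(t,y)-C\big(|t-t'|+y'-y\big).
\end{equation}

\emph{Lowering the utility.} Let $0<\e\le y$ and $\theta:=\inf\{s:X_s\le\e\}\wedge L$. Start from $y-\e$, replace $Z$ by zero after $\theta$, and at each $\tau_i$ pay as much of $\zeta_i$ as keeps the state nonnegative. The new state is $(X_{s\wedge\theta}-\e)^+$, which vanishes from $\theta$ on if $\theta<L$. No payment has increased, including the final one. By Lemma \ref{lem:effort},
\begin{equation}\label{eq:down}
W^n(t,y-\e)\ge W^n(t,y)-\omega(\e).
\end{equation}

Given any two points $(t,y)$ and $(t',y')$, pass from the first to the point $(t',\,y\vee y'+r\bar h|t-t'|)$ by \eqref{eq:up}, and from there to the second by \eqref{eq:down}. Exchanging the two points proves continuity.

Finally, let $t<t'<T$. A plan for $(t',y)$, run from time $t$ on the increments of $B$ and extended by $Z=0$, pays all its bonuses before $T$. It is thus admissible in \eqref{eq:V}. The estimate behind \eqref{eq:up} gives $V^{p,n}(t,y)\ge W^n(t',y)-C(t'-t)$, and we let $t'\downarrow t$.
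\end{proof}

\subsection{Smoothing of supersolutions}

For $z\in\RR$, set
\[
\cL^z\varphi:=-\varphi_t+\rho\varphi-r\big(y+h(\hat a(z))\big)\varphi_y-\tfrac12r^2\sigma^2z^2\varphi_{yy}-\rho\hat a(z).
\]
At a point where $\varphi_{yy}\le0$, the properties of $\hat a$ give
\begin{equation}\label{eq:compact}
-\varphi_t+\cG\varphi=\inf_{z\in\RR}\cL^z\varphi=\min_{0\le z\le h'(\bar a)}\cL^z\varphi .
\end{equation}
Where $\varphi_{yy}>0$, the infimum is $-\infty$. Call a continuous function $v$ on $\bar D$ \emph{superharmonic} if $\cL^z\varphi\ge0$ for all $z$ at each point of $D$ where a smooth $\varphi$ touches $v$ from below. Such points are dense, and $\cM$ preserves continuity. Hence $v^n$ is a supersolution of \eqref{eq:hjb} if and only if it is superharmonic and $v^n\ge\cM v^{n-1}$ on $\bar D$.

For fixed $z$, define the Gaussian process $G$ and the operators $P_s$ by
\begin{align*}
G_s&:=r\int_0^se^{-ru}\big(h(\hat a(z))\dd u+\sigma z\dd B_u\big),\\
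P_sf(y)&:=\hat a(z)(1-e^{-\rho s})+e^{-\rho s}\,\EE f\big(e^{rs}(y+G_s)\big),
\end{align*}
for continuous $f$ on $\RR$ of polynomial growth. We use two elementary facts. If $z\ne0$, differentiating the Gaussian kernel shows that $\psi(t,y):=P_{t_1-t}f(y)$ is smooth and solves $\cL^z\psi=0$ for $t<t_1$; it is also continuous up to $t_1$. Next, if $\varphi$ is continuous, of polynomial growth, and smooth near $(t,y)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\varphi(t,y)-P_\delta[\varphi(t+\delta,\cdot)](y)=\delta\,\cL^z\varphi(t,y)+o(\delta)\qquad(\delta\downarrow0).
\end{equation}

Fix a smooth probability density $\mu$ with compact support in $(0,1)^2$.

\begin{lemma}\label{lem:smooth}
Let $v$ be superharmonic and $0<\e<T$. On $[\e,T]\times[0,\infty)$, the function
\[
v_\e(t,y):=\iint v\big(t-\e b,\ y+\e c\,e^{rt}\big)\mu(b,c)\dd b\dd c
\]
is smooth up to the boundary and satisfies $\cL^zv_\e\ge0$ for all $z\in\RR$. In particular $(v_\e)_{yy}\le0$. As $\e\downarrow0$, $v_\e\to v$ uniformly on compact subsets of $(0,T]\times[0,\infty)$.
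\end{lemma}

\begin{proof}
The convergence is clear. A change of variables gives
\[
v_\e(t,y)=\e^{-2}e^{-rt}\iint_{\bar D}v(s,x)\,\mu\Big(\frac{t-s}\e,\frac{x-y}{\e e^{rt}}\Big)\dd s\dd x,
\]
and the right side is smooth on $\RR^2$. By continuity, it suffices to prove $\cL^zv_\e\ge0$ for $z\neq0$, at a point $(t_0,y_0)\in(\e,T)\times(0,\infty)$.

Let $u(t,y):=v(t-\e b,y+\e ce^{rt})$ be one of the translates being averaged. This substitution preserves $\partial_t+ry\partial_y$ and $\partial_y$, hence $\cL^z$. So $u$ satisfies $\cL^zu\ge0$ in the viscosity sense on $(\e,T)\times(0,\infty)$. Let $M>0$ bound all the $|u|$ on $[t_0,T]\times[0,2y_0]$, let $\pi$ be the projection of $\RR$ onto $[0,2y_0]$, and put
\[
\tilde u(t,y):=u(t,\pi(y))-3M(y/y_0-1)^4,\qquad
\psi(t,y):=P_{t_0+\delta-t}[\tilde u(t_0+\delta,\cdot)](y).
\]
We compare $u$ and $\psi$ on $Q:=(t_0,t_0+\delta]\times[0,2y_0]$. At $t=t_0+\delta$ we have $\psi\le u$. Moreover, $\tilde u\le f(y):=M-3M(y/y_0-1)^4$, and $P_sf\to-2M$ at $y=0$ and $y=2y_0$ as $s\downarrow0$. Thus $\psi\le-M\le u$ on these two sides, for all $\delta$ below a threshold independent of $u$.

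Suppose that $u-\psi+\alpha/(t-t_0)$ took a negative value on $Q$ for some $\alpha>0$. It would have a minimum $-m<0$ at an interior point. There $\varphi:=\psi-\alpha/(t-t_0)-m$ would touch $u$ from below with $\cL^z\varphi<\cL^z\psi=0$, which is impossible. Hence $u\ge\psi$ on $Q$, and by continuity
\[
\tilde u(t_0,y_0)\ge P_\delta[\tilde u(t_0+\delta,\cdot)](y_0).
\]
Both sides are affine in $u$, so the inequality holds with $v_\e$ in place of $u$. The quartic term vanishes to second order at $y_0$, and \eqref{eq:taylor} yields $\cL^zv_\e(t_0,y_0)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.1}

\begin{lemma}\label{lem:verif}
Let $v^0,\dots,v^n$ be superharmonic with $|v^m|\le C(1+y^\gamma)$. Assume that $v^0(T,\cdot)\ge g^0$ and that $v^m\ge\cM v^{m-1}$ for $1\le m\le n$. Then $v^n\ge V^{p,n}\ge W^n$ for $t<T$.
\end{lemma}

\begin{proof}
The second inequality is in Lemma \ref{lem:cont}. For the first, let $t>0$ and take a control admissible in \eqref{eq:V}. Set $\tau_0:=t$ and $\tau_{n+1}:=T$. For $s\in[\tau_i,\tau_{i+1}]$, let $Y^i_s$ be the agent's utility after the first $i$ bonuses and before the next one. This process is continuous and nonnegative, and $\sup_sY^i_s\in L^\gamma$ as in \eqref{eq:moment}. For $\e<t$, apply It\^o's formula to $e^{-\rho s}v^{n-i}_\e(s,Y^i_s)$ and use Lemma \ref{lem:smooth}. Since $|v_\e^{n-i}|\le C'(1+y^\gamma)$ uniformly in $\e$, dominated convergence lets us remove the localization and then send $\e$ to zero. We obtain
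\begin{equation}\label{eq:between}
\begin{split}
\EE\big[e^{-\rho\tau_i}v^{n-i}(\tau_i,Y^i_{\tau_i})\big]\ge\EE\Big[&\int_{\tau_i}^{\tau_{i+1}}\rho e^{-\rho s}\hat a(Z_s)\dd s\\
&+e^{-\rho\tau_{i+1}}v^{n-i}(\tau_{i+1},Y^i_{\tau_{i+1}})\Big].
\end{split}
\end{equation}
At the $i$-th bonus, $1\le i\le n$,
\begin{equation}\label{eq:jump}
v^{n-i+1}(\tau_i,Y^{i-1}_{\tau_i})\ge\cM v^{n-i}(\tau_i,Y^{i-1}_{\tau_i})\ge v^{n-i}(\tau_i,Y^i_{\tau_i})-(1+k)\eta_i^\gamma .
\end{equation}
Chaining these inequalities and using $v^0(T,y)\ge-y^\gamma$ gives $v^n(t,y)\ge V^{p,n}(t,y)$. At $t=0$, every admissible control defines a plan, so $V^{p,n}(0,\cdot)\le W^n(0,\cdot)$. Also $W^n(0,\cdot)\le v^n(0,\cdot)$, by continuity from $t>0$.
\end{proof}

\noindent\textbf{Step 1: $W^n$ is a supersolution.}
Paying one bonus immediately shows that $W^n\ge\cM W^{n-1}$. Let a smooth $\varphi$, which we may take bounded, touch $W^n$ from below at $(t,y)\in D$. Fix $z\in\RR$ and a small $\ell\in(0,y)$, and let $\theta$ be the first time that $|G|=\ell$. On a short interval $[0,\delta]$, pay nothing and use $Z_s=z\mathbf 1_{\{s\le\theta\}}$. The utility at time $\delta$ is the bounded positive variable $\Upsilon:=e^{r\delta}(y+G_{\theta\wedge\delta})$.

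Round $\Upsilon$ down to a multiple of $\e$. For each of the finitely many possible results $x$, continue with an $\e$-optimal plan for $(t+\delta,x)$, driven by $B_{\delta+\cdot}-B_\delta$. The rounding surplus is added to the final payment, at a cost $O(\e)$ as in \eqref{eq:up}. By independence of the increments and continuity of $W^n$, letting $\e\downarrow0$ gives
\begin{equation}\label{eq:paste}
W^n(t,y)\ge\hat a(z)\,\EE\big[1-e^{-\rho(\theta\wedge\delta)}\big]+e^{-\rho\delta}\,\EE\,W^n(t+\delta,\Upsilon).
\end{equation}
For small $\ell$ and $\delta$, we may replace $W^n$ by $\varphi$ on both sides. Since
\[
\PP(\theta<\delta)\le\ell^{-4}\,\EE\sup_{s\le\delta}G_s^4=O(\delta^2),
\]
we get $\varphi(t,y)\ge P_\delta[\varphi(t+\delta,\cdot)](y)-O(\delta^2)$. By \eqref{eq:taylor}, $\cL^z\varphi(t,y)\ge0$.

\medskip
\noindent\textbf{Step 2: $W^n=V^{p,n}$.}
By Step 1 and Lemma \ref{lem:bounds}, we may apply Lemma \ref{lem:verif} to $W^0,\dots,W^n$. This gives $W^n\ge V^{p,n}\ge W^n$.

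\medskip
\noindent\textbf{Step 3: $W^n$ is a subsolution.}
Suppose that $\varphi$ touches $W^n$ from above at $(t_0,y_0)\in D$ and that all entries of the minimum in \eqref{eq:hjb} are positive there. Adding $(t-t_0)^2+(y-y_0)^4$ to $\varphi$, we may assume that the contact is strict. By \eqref{eq:compact} and continuity, there are a compact neighborhood $U$ of $(t_0,y_0)$ in $D$ and an $\e>0$ such that
\[
\cL^z(\varphi-\e)\ge0\ \text{ for all $z$}\quad\text{and}\quad\varphi-\e\ge\cM W^{n-1}\qquad\text{on }U,
\]
and $\varphi-\e>W^n$ on the boundary of $U$ relative to $D$. Let $v:=W^n\wedge(\varphi-\e)$ on $U$ and $v:=W^n$ elsewhere. This function is continuous. It is superharmonic, because a test function touching it from below also touches $W^n$ or $\varphi-\e$ from below. Lemma \ref{lem:verif}, applied to $W^0,\dots,W^{n-1},v$, gives $v\ge W^n$. This is false at $(t_0,y_0)$.

\medskip
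\noindent\textbf{Step 4: uniqueness.}
By Lemma \ref{lem:bounds}, $W^n$ satisfies \eqref{eq:bc} and \eqref{eq:growth}. Let $(v^n)$ be another solution with these properties. If $n=0$, or if $v^{n-1}=W^{n-1}$, then $v^n$ and $W^n$ solve the same equation with the same boundary values, and their difference is bounded. Lemma \ref{lem:comp} below gives $v^n=W^n$, and we conclude by induction.\qed

\subsection{Proof of Theorem \ref{thm:main}.2}

By Lemma \ref{lem:smooth}, $W^n(t,\cdot)$ is a limit of concave functions for each $t>0$. The case $t=0$ follows by continuity.\qed

\subsection{Proof of Theorem \ref{thm:main}.3}

The function $\eta\mapsto W^{n-1}(t,y-\eta)-(1+k)\eta^\gamma$ is continuous and strictly concave on $[0,y]$, so it has a unique maximizer $\eta^*$. Let $y>0$. The left derivative of this function on $(0,y]$ is $-\Delta$, where
\[
\Delta(\eta):=\partial_y^+W^{n-1}(t,y-\eta)+\gamma(1+k)\eta^{\gamma-1}
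\]
is nondecreasing on $[0,y]$. Hence $\Delta>0$ on $(\eta^*,y]$, and $\Delta\le0$ on $[0,\eta^*]$ if $\eta^*>0$. By Lemma \ref{lem:bounds}, $\partial_y^+W^{n-1}(t,0)\in[0,+\infty]$, so $\Delta(y)>0$. It follows that $\eta^*<y$ and $\eta^*=\inf\{\Delta>0\}$.

Finally, take an optimal control and apply \eqref{eq:between}--\eqref{eq:jump} with $v^m=W^m$. We may assume $t>0$, since shifting $t$ and $T$ together leaves $W^m$ unchanged. The two ends of the resulting chain are equal, so both inequalities in \eqref{eq:jump} are almost surely equalities. This is the last assertion.\qed

\subsection{Comparison principle}

The following proof relies only on Lemma \ref{lem:smooth}. As in \cite{AEH25}, the penalization is concave in $y$.

\begin{lemma}\label{lem:comp}
Let $u$ and $v$ be a continuous subsolution and a continuous supersolution of \eqref{eq:hjb}, with the same continuous $v^{n-1}$. If $u-v$ is bounded above and $u\le v$ on $\bar D\setminus D$, then $u\le v$ on $\bar D$.
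\end{lemma}

\begin{proof}
Let $\chi(t,y):=e^{-r(1+\bar h)t}\sqrt{1+y}+1/t$. Then $\chi_{yy}<0$ and $-\chi_t\ge r(y+\bar h)\chi_y\ge0$. If the claim fails, then for some $\kappa>0$ the function $u-v-\kappa\chi$ has a positive maximum $m$ on $(0,T]\times[0,\infty)$. The set $\Gamma$ on which it is nonnegative is a compact subset of $(0,T)\times(0,\infty)$.

Choose $\e$ such that $t>\e$ and $|v_\e-v|<m/2$ on $\Gamma$. Let $m'>m/2$ be the maximum of $u-v_\e-\kappa\chi$ over $\Gamma$. At a maximum point we have $u-v-\kappa\chi>0$, so this point is interior to $\Gamma$. Thus $\varphi:=v_\e+\kappa\chi+m'$ touches $u$ from above there. At that point,
\[
\varphi=u>v\ge\cM v^{n-1},\qquad\varphi_{yy}<0,\qquad\cL^z\varphi\ge\cL^zv_\e+\rho m'\ge\rho m'\ \text{ for all }z .
\]
All entries of the minimum in \eqref{eq:hjb} are therefore positive, which contradicts the subsolution property of $u$.
\end{proof}

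\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Let $K(t):=c\,e^{(\rho-r)t}/(T-t)$, with $c$ so large that $rh'(0)K\ge\rho$ on $[0,T)$. Define $w^n(T,\cdot):=g^n$ and
\[
w^n(t,y):=\max_{0\le x\le y}\{W^n(t,x)-K(t)(y-x)\},\qquad t<T .
\]
By \eqref{eq:up}, $w^n=W^n$ for bounded $y$ and $t$ close to $T$. Hence $w^n$ is continuous and satisfies \eqref{eq:bc}. It violates \eqref{eq:growth}, because $w^n\ge-K(t)y$.

As a function of $y$, $w^n+Ky$ is the running maximum of the concave function $W^n+Ky$. So $w^n(t,\cdot)$ is concave, and at each point $(t,y)$ of $O:=\{w^n>W^n\}$ it is affine with slope $-K(t)$ on a neighborhood of $[y,\infty)$.

Let $\varphi$ touch $w^n$ from above. If the contact point is in $O$, then $\varphi_{yy}\ge0$. Otherwise $\varphi$ also touches $W^n$ from above, and $\cM w^{n-1}\ge\cM W^{n-1}$. In both cases the subsolution inequality holds.

For the supersolution property, exchanging two maxima gives
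\[
\cM w^{n-1}(t,y)=\max_{0\le x\le y}\{\cM W^{n-1}(t,x)-K(t)(y-x)\}\le w^n(t,y).
\]
Let $\varphi$ touch $w^n$ from below at $(t,y)\in D$. Outside the closure of $O$, we have $w^n=W^n$ locally and there is nothing to prove. In that closure, $w^n(t,\cdot)$ has slope $-K(t)$ on $[y,\infty)$, so $\varphi_y\le-K(t)$ and $\varphi_{yy}\le0$. Since $h(a)\ge h'(0)a$, the choice of $c$ gives $\cL^z\varphi\ge\cL^0\varphi$ for all $z$. Finally, by \eqref{eq:paste} with $z=0$, the map $t\mapsto e^{-\rho t}W^n(t,e^{rt}x)$ is nonincreasing. So is
\[
t\longmapsto e^{-\rho t}w^n(t,e^{rt}x)=\max_{0\le x'\le x}\Big\{e^{-\rho t}W^n(t,e^{rt}x')-\frac{c\,(x-x')}{T-t}\Big\},
\]
and this gives $\cL^0\varphi\ge0$.\qed

\begin{thebibliography}{99}

\bibitem[Alonso Alvarez et al., 2024]{ABEH24}
Alonso Alvarez, G., Bayraktar, E., Ekren, I., and Huang, L. (2024). Sequential optimal contracting in continuous time. arXiv:2411.04262.

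\bibitem[Alonso Alvarez et al., 2025]{AEH25}
Alonso Alvarez, G., Ekren, I., and Huang, L. (2025). Contracting with discretionary bonuses. arXiv:2511.23424.

\bibitem[Bayraktar and S\^irbu, 2013]{BS13}
Bayraktar, E. and S\^irbu, M. (2013). Stochastic Perron's method for Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.}, 51(6):4274--4294.

\bibitem[Belak et al., 2017]{BCS17}
Belak, C., Christensen, S., and Seifried, F.~T. (2017). A general verification result for stochastic impulse control problems. \emph{SIAM J. Control Optim.}, 55(2):627--649.

\bibitem[Bouchard and Nutz, 2012]{BN12}
Bouchard, B. and Nutz, M. (2012). Weak dynamic programming for generalized state constraints. \emph{SIAM J. Control Optim.}, 50(6):3344--3373.

\bibitem[Bouchard and Nutz, 2016]{BN16}
Bouchard, B. and Nutz, M. (2016). Stochastic target games and dynamic programming via regularized viscosity solutions. \emph{Math. Oper. Res.}, 41(1):109--124.

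\bibitem[Bouchard and Touzi, 2011]{BT11}
Bouchard, B. and Touzi, N. (2011). Weak dynamic programming principle for viscosity solutions. \emph{SIAM J. Control Optim.}, 49(3):948--962.

\bibitem[Bovo et al., 2026]{BDV26}
Bovo, A., De Angelis, T., and Villeneuve, S. (2026). A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287.

\bibitem[Crandall et al., 1992]{CIL92}
Crandall, M.~G., Ishii, H., and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27(1):1--67.

\bibitem[Cvitani\'c et al., 2018]{CPT18}
Cvitani\'c, J., Possama\"i, D., and Touzi, N. (2018). Dynamic programming approach to principal--agent problems. \emph{Finance Stoch.}, 22(1):1--37.

\bibitem[Fleming and Vermes, 1989]{FV89}
Fleming, W.~H. and Vermes, D. (1989). Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.}, 27(5):1136--1155.

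\bibitem[Holmstr\"om and Milgrom, 1987]{HM87}
Holmstr\"om, B. and Milgrom, P. (1987). Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55(2):303--328.

\bibitem[Ishii, 1987]{Ish87}
Ishii, H. (1987). Perron's method for Hamilton--Jacobi equations. \emph{Duke Math. J.}, 55(2):369--384.

\bibitem[Ishii, 1995]{Ish95}
Ishii, H. (1995). On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. \emph{Funkcial. Ekvac.}, 38(1):101--120.

\bibitem[Krylov, 2000]{Kry00}
Krylov, N.~V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117(1):1--16.

\bibitem[Possama\"i and Touzi, 2024]{PT24}
Possama\"i, D. and Touzi, N. (2024). Is there a golden parachute in Sannikov's principal--agent problem? \emph{Math. Oper. Res.}

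\bibitem[Sannikov, 2008]{San08}
Sannikov, Y. (2008). A continuous-time version of the principal--agent problem. \emph{Rev. Econ. Stud.}, 75(3):957--984.

\end{thebibliography}

\end{document}
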